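\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\geq 1$ do:}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\cen}{centroid}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\In}{In}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{Round-Optimal Multidimensional Asymptotic Consensus\\ in Unknown Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many synchronous rounds $n$ agents in $\IR^d$ need to shrink the range of their positions by a factor~$\varepsilon$ in every direction, when they know nothing about their dynamic network and share neither coordinates nor a metric.
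Message size and local computation are not restricted.

We give one anonymous, affine-equivariant algorithm that takes $O(n\log\frac1\varepsilon)$ rounds if all communication graphs are rooted, and $O(K\log\frac d\varepsilon)$ rounds if all products of $K$ consecutive graphs are nonsplit.
It knows neither $n$ nor~$K$.
Both bounds are worst-case optimal up to absolute constants among algorithms that stay in the convex hull of the inputs, the second when $n$ is large compared with~$d$.
The Amortized Centroid algorithm must be given $n$ or $K$, and its bounds are linear in~$d$.

For agents with identifiers, we prove that there is a single algorithm that is asymptotically optimal in every rooted network model.
It reaches exact agreement in bounded time wherever this is possible.
In all other rooted models its convergence time is, as $\varepsilon\to0$, within a factor $1+o(1)$ of the best algorithm that is designed for the model and stays in the convex hull.

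Finally we show that no algorithm at all converges if the nonsplit periods may have unbounded length.
\end{abstract}

\section{Introduction}

In the asymptotic consensus problem, agents must converge to a common point in the convex hull of their initial positions.
When the directed communication graph is chosen anew in each round from a fixed set, the problem is solvable exactly if all graphs in the set are rooted~\cite{CFN15}.
Classical averaging rules then converge without any knowledge of the network, but they can take exponential time.

Charron-Bost, F\"ugger, and Nowak obtained linear time by \emph{amortization}~\cite{CFN16a}: agents gather values for $n-1$ rounds, after which any two of them have heard from a common agent, and only then move.
In~\cite{CFN16b} they extended this to $\IR^d$.
Their Centroid algorithm commutes with all affine changes of coordinates, and its amortized version reduces the range of each component by a factor~$\varepsilon$ in $O(nd\log\frac1\varepsilon)$ rounds.
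This result has two costs.
The first is that agents must know~$n$.
With an underestimate, the known guarantee degrades exponentially~\cite[Theorem~11]{CFN16a}.
The second is the factor~$d$.

Later work removed the factor $d$ for agents that share a Euclidean metric and care only about the Euclidean size of the configuration.
In nonsplit networks, the MidExtremes algorithm of F\"ugger and Nowak~\cite{FN18} contracts by $\sqrt{7/8}$ per round, and Berber Aab, Melnyk, and Schmid~\cite{AMS26}, building on~\cite{Mel26}, reach $\sqrt{2d/(3d+1)}$.
These results give no uniform bound on the convergence time of~\cite{CFN16b}, which compares each component with its own initial range: a component with a tiny range is invisible to the metric.
For that measure, we know of no bound independent of $n$ that improves on the order of Centroid.
In rooted networks, these algorithms still amortize over a known number of rounds.
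The MinMax algorithms of Charron-Bost and Moran~\cite{CM21} need no such number, but their stabilization time is unbounded.
On the negative side, F\"ugger, Nowak, and Schwarz~\cite{FNS21} proved lower bounds of $\log_2\frac1\varepsilon$ rounds in nonsplit networks and $\Omega(n\log\frac1\varepsilon)$ in rooted ones.
The dimension-dependent lower bounds of~\cite{AMS26} concern memoryless algorithms.

In this article we remove both costs.
We construct one anonymous, affine-equivariant algorithm, without parameters, that shrinks the range in all directions at once by a factor $\varepsilon\leq 1/2$ within
\[
O\big(n\log\tfrac1\varepsilon\big)\ \text{rounds in rooted networks,}\qquad
O\big(K\log\tfrac d\varepsilon\big)\ \text{rounds in $K$-nonsplit networks}
\]
(Theorem~\ref{thm:main}).
The constants are absolute.
The remaining term $\log d$ is necessary: for $n\geq3$ and $\varepsilon\leq1/4$, the optimal convergence time in the model of all nonsplit graphs, among algorithms that stay in the convex hull of the inputs, is
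\[
\Theta\big(\log\tfrac1\varepsilon+\log\min\{d,\log n\}\big)
\]
(Theorem~\ref{thm:tight}).
The geometric part of the upper bound is a rule that selects a point from a nested sequence of convex sets and is stable in every direction.
In nested convex body chasing, stability is obtained from the Steiner point~\cite{Sel20}, which requires a norm.
Our rule uses centroids of Minkowski combinations and requires none.

Ignorance of the network turns out to be cheap in a much stronger sense.
If agents have identifiers, there is one algorithm that matches the optimal convergence time of \emph{each} rooted network model up to a factor $1+o(1)$ as $\varepsilon\to0$, or up to an additive constant if exact consensus is solvable in the model (Theorem~\ref{thm:universal}).
The error terms depend on the model, and the statement is one of existence.

Both results on unknown networks rest on one observation.
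An agent that sees a large disagreement can refute an optimistic hypothesis about the network, and an agent that sees a small one does little harm by following a false hypothesis.
This idea is close to Lepski's method in adaptive estimation~\cite{Lep90}, and running several time scales in parallel recalls the restart scheme of Renegar and Grimmer~\cite{RG22}.
The additional difficulty here is that different agents reach different verdicts.

We count rounds only.
Our algorithms use memory and a common starting round, and in high dimension their messages and local computations can be large.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:adaptive} shows how to amortize without knowing the network.
Section~\ref{sec:ladder} determines the role of the dimension in nonsplit networks, and Section~\ref{sec:rooted} treats rooted networks and assembles the main algorithm.
Section~\ref{sec:universal} contains the algorithm that is optimal in every model.
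Section~\ref{sec:disconnect} gives the impossibility result for unbounded disconnectivity, and Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

We use the round-based model of~\cite{CS09,CFN16b}.
The agents are $[n]=\{1,\dots,n\}$.
A \emph{communication pattern} is a sequence $G_1,G_2,\dots$ of directed graphs on $[n]$ with all self-loops.
In round $t$, agent $p$ receives the states of its in-neighbors $\In_p(t)$ in $G_t$ and updates its state deterministically.
An algorithm is \emph{anonymous} if it uses no identifiers and the update depends only on the agent's state and the set of received states.
For $s\leq t$, let $\In_p(s,t)$ be the set of in-neighbors of $p$ in the product $G_{s+1}\circ\dots\circ G_t$.
These are the agents whose state at time $s$ can influence $p$ at time $t$; in particular $\In_p(t,t)=\{p\}$.

A graph is \emph{rooted} if some node has a path to all others, and \emph{nonsplit} if any two nodes share an in-neighbor.
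A \emph{network model} $\cN$ is a nonempty set of graphs on some $[n]$, and its patterns are all sequences of these graphs.
It is rooted if all its graphs are.
A pattern is \emph{$K$-nonsplit} if every product of $K$ consecutive graphs is nonsplit; longer products are then nonsplit too.
For $n\geq 2$, every pattern of rooted graphs is $(n-1)$-nonsplit~\cite{CFN15}.
We write $\log$ for $\log_2$.

\subsection{Asymptotic Consensus and Convergence Time}

Agent $p$ has a position $x_p(t)\in\IR^d$, where $x_p(0)$ is its input.
Put
\[
P(t)=\hull\{x_q(t): q\in[n]\},\qquad P_p(s,t)=\hull\{x_q(s): q\in\In_p(s,t)\}.
\]
An algorithm \emph{solves asymptotic consensus} on a pattern if, for all inputs, the positions converge to a common point of $P(0)$.
It is \emph{cautious} if $P(t)\subseteq P(0)$ always holds.
Convex combination algorithms, their amortized versions, and all algorithms we construct are cautious.
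An algorithm is \emph{affine-equivariant} if applying an invertible affine map to the inputs applies the same map to all later positions.

Let $\Phi$ be a nonempty family of nonzero seminorms on $\IR^d$.
For compact sets $A\subseteq B$, let $\delta_\varphi(A)=\max_{x,y\in A}\varphi(x-y)$ and
\[
\sigma(A,B)=\min\{\lambda\geq0 : \delta_\varphi(A)\leq\lambda\,\delta_\varphi(B)\text{ for all }\varphi\in\Phi\}.
\]
The \emph{convergence time} $T(\varepsilon)$ of a cautious algorithm on a class of patterns is the least $\tau$ such that $\sigma(P(t),P(0))\leq\varepsilon$ for all $t\geq\tau$, all inputs, and all patterns in the class.

The seminorms $x\mapsto|x_k|$ give the \emph{component-wise} convergence time of~\cite{CFN16b}.
Unless stated otherwise, we let $\Phi$ consist of all seminorms $x\mapsto|\langle\theta,x\rangle|$ with $\theta\neq0$, and speak of convergence \emph{in all directions}.
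For convex sets, $\sigma(A,B)\leq\lambda$ then means $A-A\subseteq\lambda(B-B)$.
This condition is affine-invariant, and it implies the same bound for every other family $\Phi$, in particular for every norm.

By relaying positions, agent $p$ can compute at time $t$ the \emph{observed contraction}
\[
\omega_p(s,t)=\sigma\big(P_p(s,t),P_p(0,t)\big).
\]

\begin{lem}\label{lem:local}
Fix a cautious algorithm, a pattern, and times $s\leq t$.
Then $x_p(t)\in P_p(0,t)$.
If $\sigma(P(s),P(0))\leq\lambda$ for all inputs, then $\omega_p(s,t)\leq\lambda$ for all inputs and all agents $p$.
\end{lem}
\begin{proof}
Replace the input of each agent outside $\In_p(0,t)$ by $x_p(0)$.
This changes neither $x_p(t)$ nor $x_q(s)$ for $q\in\In_p(s,t)$, and the hull of the new inputs is $P_p(0,t)$.
Apply the hypotheses to the new execution.
\end{proof}

\subsection{Schemes}

A \emph{scheme of length $L$} is an $L$-round algorithm in which each agent outputs a point in the convex hull of the inputs it has heard of.
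We require this for any number of agents and for arbitrary graphs.
The scheme is \emph{$\gamma$-contracting} on a sequence of $L$ graphs if, for all inputs, the hull $Y$ of the outputs and the hull $P$ of the inputs satisfy $\sigma(Y,P)\leq\gamma$.
Every scheme is $1$-contracting.
Running schemes one after the other gives a scheme, and the contraction factors multiply.

\section{Amortization in Unknown Networks}\label{sec:adaptive}

Suppose that we have schemes $S_0,S_1,\dots$, where $S_j$ has length $2^j$, and that $S_J$ contracts for some unknown~$J$.
Algorithm~\ref{algo:adaptive} runs them all.
The $k$th \emph{block of level $j$} consists of rounds $(k-1)2^j+1,\dots,k2^j$.
A level moves an agent only if the agent has evidence that the lower levels are too slow.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\REQUIRE{}
\STATE $x_p\gets$ input of $p$
\ENSURE{}
\STATE relay all known initial positions
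\STATE for each level $j$ whose current block has index at least $3$, execute one round of $S_j$, with the positions at the start of that block as inputs, and relay these positions
\STATE say that level $j$ \emph{fires} if $t=k2^j$ for an integer $k\geq3$ and $\omega_p(t-2^j,t)>\beta^{k-2}$
\IF{some level fires}
\STATE $x_p\gets$ output of $S_j$ for the highest level $j$ that fires
\ENDIF
\end{algorithmic}
\caption{Adaptive amortization of $(S_j)_{j\geq0}$ with ratio $\beta$, for agent $p$}
\label{algo:adaptive}
\end{algorithm}

The algorithm is cautious.
It is anonymous and affine-equivariant if the schemes are.

\begin{thm}\label{thm:adaptive}
Let $0<\beta\leq1/4$.
On every pattern such that $S_J$ is $(\beta/2)$-contracting on each block of level~$J$, Algorithm~\ref{algo:adaptive} solves asymptotic consensus with
$T(\varepsilon)\leq2^J\big(3+\lceil\log_{1/\beta}\frac1\varepsilon\rceil\big)$ for all $\varepsilon\in(0,1)$.
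\end{thm}
\begin{proof}
Fix the pattern and put $L=2^J$.
We show by induction on $k$ that, for all inputs,
\begin{enumerate}
\item[(a)] no level above $J$ fires at any agent up to time $kL$, and
\item[(b)] $\sigma(P(kL),P(0))\leq4\beta^{k-2}$.
\end{enumerate}
Both are trivial for $k\leq2$, so let $k\geq3$.

A level $j>J$ can fire only at multiples of $L$.
For (a), it thus remains to consider $kL=k'2^j$ with $k'\geq3$.
The corresponding block starts at time $k''L$, where $2k'-2\leq k''<k$.
By (b) for $k''$ and Lemma~\ref{lem:local}, each agent observes a contraction of at most $4\beta^{2k'-4}\leq\beta^{k'-2}$.
So level $j$ does not fire.

For (b), put $s=(k-1)L$.
A block of level at most $J$ that ends in $(s,kL]$ starts no earlier than $s$.
By (a) and induction on $t$, we therefore have
\begin{equation}\label{eq:stay}
x_p(t)\in P_p(s,t)\qquad\text{for } s\leq t\leq kL .
\end{equation}
Let $y_p$ be the output of $S_J$ at agent $p$ at time $kL$.
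If level $J$ fires at $p$, then $x_p(kL)=y_p$.
If not, both points lie in $P_p(s,kL)$ and $\omega_p(s,kL)\leq\beta^{k-2}$.
In either case $\varphi(x_p(kL)-y_p)\leq\beta^{k-2}\delta_\varphi(P(0))$ for all $\varphi\in\Phi$.
The triangle inequality gives
\[
\sigma(P(kL),P(0))\leq\frac\beta2\cdot4\beta^{k-3}+2\beta^{k-2}=4\beta^{k-2},
\]
which completes the induction.

By~\eqref{eq:stay}, $P(t)\subseteq P(kL)$ whenever $k\geq2$ and $t\geq kL$.
Since $4\beta^{k-2}\leq\beta^{k-3}$, the theorem follows.
\end{proof}

In dimension one, this already removes the knowledge of $n$ from the Amortized MidPoint algorithm.

\begin{thm}\label{thm:one}
For $d=1$, there is an anonymous algorithm without parameters, sending $O(\log(t+1))$ real numbers in round $t$, that has $T(\varepsilon)\leq3K\log\frac1\varepsilon+24K$ on $K$-nonsplit patterns, for every $K$ and every $\varepsilon\in(0,1)$.
\end{thm}
\begin{proof}
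Let $S_j$ repeat the following step three times: relay the smallest and the largest value for $\lfloor2^j/3\rfloor$ rounds, then take their midpoint.
A step whose product graph is nonsplit halves the range~\cite{CFN16a}.
Apply Theorem~\ref{thm:adaptive} with $\beta=1/4$ and $3K\leq2^J<6K$.
To compute $\omega_p$ it suffices to relay extreme values, and at most $\log t$ levels are active in round $t$.
\end{proof}

\section{The Multi-Dimensional Case: Nonsplit Networks}\label{sec:ladder}

A \emph{ladder} of height $N$ is a chain $X(1)\subseteq\dots\subseteq X(N)$ of nonempty convex polytopes, its \emph{rungs}.
Two ladders $X$ and $X'$ are \emph{interleaved} if $X(j)\subseteq X'(j+1)$ and $X'(j)\subseteq X(j+1)$ for all $j<N$.
Our scheme first builds pairwise interleaved ladders, doubling their height in each round, and then selects a point from each.
The selection is provided by the following proposition, which we prove in Section~\ref{sec:stability}.

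\begin{prop}\label{prop:select}
For all $d$ and $\gamma\in(0,1/2]$, there are a power of two $N=O\big(d^2\gamma^{-2}\log\frac d\gamma\big)$ and an affine-equivariant map $\sel$ on ladders of height $N$ in $\IR^d$, with $\sel(X)\in X(N)$, such that
\[
\sel(X)-\sel(X')\in\gamma\,(P-P)
\]
whenever $X$ and $X'$ are interleaved and all their rungs lie in the convex polytope $P$.
\end{prop}

\subsection{The Ladder Scheme}

In the first $\lceil\log(d+1)\rceil$ rounds of the \emph{Ladder scheme}, agents relay inputs.
Agent $p$ then forms a ladder $X_p$ of height one whose rung is the hull of the inputs it has heard of.
In each of the next $\log N$ rounds $t$, it replaces $X_p$ by the sequence $\widetilde X_p$ of twice the length given by
\begin{equation}\label{eq:double}
\widetilde X_p(2j-1)=\bigcap_{q\in\In_p(t)}X_q(j),\qquad
\widetilde X_p(2j)=\hull\bigcup_{q\in\In_p(t)}X_q(j).
\end{equation}
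At the end, it outputs $\sel(X_p)$ if $X_p$ is a ladder, and its own input otherwise.
Agents also exchange polytopes in the convex consensus of Tseng and Vaidya~\cite{TV13}, and the binary refinement in~\eqref{eq:double} is reminiscent of lattice agreement~\cite{AHR95}.

\begin{thm}\label{thm:ladder}
For $\gamma\in(0,1/2]$, the Ladder scheme is anonymous and affine-equivariant, has length $O(\log\frac d\gamma)$, and is $\gamma$-contracting in all directions on every sequence of nonsplit graphs, for any number of agents.
\end{thm}
\begin{proof}
On arbitrary graphs, all sets held by an agent lie in the hull of the inputs it has heard of, so we have a scheme.
Suppose now that the graphs are nonsplit.

After $r$ rounds, any $2^r$ agents have heard of a common agent: going back one round at a time, pair the agents and replace each pair by a common in-neighbor (cf.~\cite{CS09,FNW20}).
Hence any $d+1$ of the initial rungs intersect.
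By Helly's theorem they all have a common point, and~\eqref{eq:double} keeps this point in all later rungs.

We claim that $X_p(j)\subseteq X_{p'}(j+1)$ for all $p,p'$ and $j$, including $p=p'$.
This is void at height one.
If it holds before a round, then the convexity of the rungs gives $\widetilde X_p(2j)\subseteq\widetilde X_{p'}(2j+1)$.
A common in-neighbor $q$ of $p$ and $p'$ gives $\widetilde X_p(2j-1)\subseteq X_q(j)\subseteq\widetilde X_{p'}(2j)$.
So the agents end with pairwise interleaved ladders, and Proposition~\ref{prop:select} applies.
\end{proof}

\subsection{The Optimal Convergence Time}

The logarithm of the dimension cannot be avoided, even with identifiers, common coordinates, and knowledge of $n$.

\begin{prop}\label{prop:lower}
Let $3\leq k\leq d$, $n\geq2^k-1$, and $0<\varepsilon<1/2$.
In the model of all nonsplit graphs on $[n]$, every cautious algorithm has component-wise convergence time $T(\varepsilon)>\log\frac k\varepsilon-3$.
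\end{prop}
\begin{proof}
Name $2^k-1$ of the agents by the nonempty subsets of $[k]$, and give each of them its indicator vector as input.
Any further agents have input $0$.
Choose the integer $s\geq 0$ with $k/4<2^s\leq k/2$.
In round $r\leq s$, an agent $S$ with $|S|\leq2^{s-r}$ hears exactly from its supersets of size at most $2^{s-r+1}$, and all other agents hear from everybody.
This graph is nonsplit, since two agents $S,S'$ of the first kind both hear from $S\cup S'$.
At time $s$, the singleton $\{a\}$ has heard only of sets that contain $a$ and have size at most $k/2$.

We continue with the halving argument of~\cite{FNS21}.
In the nonsplit graph $F_a$, the agent $\{a\}$ hears only itself, the other singletons hear all singletons, and the remaining agents hear everybody.
Fix $t\geq s$.
Given a configuration at a time in $[s,t]$, let $z_a$ be the position of $\{a\}$ at time $t$ if all remaining rounds use $F_a$.

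At time $s$, Lemma~\ref{lem:local} shows that the $a$th component of $z_a$ is $1$ and that the components of $z_1$ sum to at most $k/2$.
So for some $i\in[k]$, the points $z_1$ and $z_i$ differ by at least $1/2$ in component $i$.
Suppose that $z_a$ and $z_b$ differ by $g$ in this component at some time before $t$, and take $c\in[k]\setminus\{a,b\}$.
A round with $F_a$ preserves $z_a$, and a round with $F_b$ preserves $z_b$.
Both leave $\{c\}$ in the same state, and hence lead to the same $z_c$.
After one of these two rounds, some pair thus differs by at least $g/2$.

It follows that in some execution the range of component $i$ at time $t$ is at least $2^{s-t-1}>k\,2^{-t-3}$.
Its initial range is $1$.
The choice $t=s$ shows $T(\varepsilon)>s$, and then the choice $t=T(\varepsilon)$ gives the claim.
\end{proof}

\begin{thm}\label{thm:tight}
Let $n\geq3$, $0<\varepsilon\leq1/4$, and $D=\min\{d,\log n\}$.
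In the model of all nonsplit graphs on $[n]$, the optimal convergence time of cautious algorithms is $\Theta(\log\frac D\varepsilon)$, both component-wise and in all directions.
\end{thm}
\begin{proof}
The halving argument alone, applied to three agents with inputs that are not all equal, gives $T(\varepsilon)\geq\log\frac1\varepsilon\geq2$.
If $D\geq3$, we also apply Proposition~\ref{prop:lower} with $k=\lfloor D\rfloor$.
Together these give the lower bound.

For the upper bound it suffices to repeat a $\frac1{2D}$-contracting scheme of length $O(\log(2D))$.
If $D=d$, Theorem~\ref{thm:ladder} provides one.
If $D=\log n$, we use that a product of $O(\log\log n)$ nonsplit graphs has a node with an edge to every node~\cite[Theorem~4]{FNW20}.
Agents relay inputs for that many rounds, and then apply~\eqref{eq:double} to their finite sets of inputs, without taking hulls.
As before, they obtain interleaved chains of nonempty sets, of some height $N$.
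Each agent outputs the average over $1<j<N$ of the arithmetic mean of its $j$th set.

If $A\subseteq B$ are nonempty finite subsets of $P$, their means differ by an element of $(1-|A|/|B|)(P-P)\subseteq\ln(|B|/|A|)(P-P)$.
Comparing with $X(j-1)$, we see that the means of $X(j)$ and $X'(j)$ differ by an element of $2\ln\big(|X(j+1)|/|X(j-1)|\big)(P-P)$.
These coefficients sum to at most $4\ln n$.
So the scheme is $\frac{4\ln n}{N-2}$-contracting, and a height $N=O(\log^2n)$ suffices.
\end{proof}

\subsection{Stability Proof}\label{sec:stability}

We now prove Proposition~\ref{prop:select}.
For a nonempty convex polytope $A$, let $h_A(\theta)=\max_{x\in A}\langle\theta,x\rangle$, and let $w_A(\theta)=h_A(\theta)+h_A(-\theta)$ be its width.
Volumes and centroids are taken in the affine hull.
We use two known facts.
\begin{itemize}
\item If $\cen(A)=0$, then $w_A\leq(d+1)h_A$.
This inequality of Minkowski and Radon is the safeness of the Centroid algorithm~\cite{CFN16b}.
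\item For every seminorm $w$ on $\IR^d$ there is a positive semidefinite quadratic form $q$ with $w\leq\sqrt q\leq\sqrt d\,w$.
This is John's theorem~\cite{Joh48}, applied modulo the kernel of $w$.
\end{itemize}

Averaging the centroids of the rungs does not work.
Take nested triangles of almost equal length, each much thinner than the next, that point alternately left and right.
The even and the odd triangles form interleaved ladders whose centroids stay about a third of the length apart.
We therefore thicken each rung by a small multiple of a much higher rung.
We show that the sum is usually close to a product, in which the small summand hardly affects the centroid.
The thickening also bounds the total growth of the volume, and this controls the effect of the other summand.

\begin{lem}\label{lem:centroid}
Let $Q$ and $Z$ be nonempty convex polytopes in $\IR^d$.
\begin{enumerate}
\item[(a)] If $Q\subseteq Z$ have the same dimension, then $\cen(Z)-\cen(Q)\in\ln\big(\frac{\vol Z}{\vol Q}\big)(Z-Z)$.
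\item[(b)] Suppose that $|h_Z-h_Q|\leq\mu\,w_Q$ and $\nu=(d+1)\mu\leq1/2$.
Then $Q$ and $Z$ have the same affine hull, and
\[
(1-\nu)(Q-Q)\subseteq Z-Z,\qquad
\Big|\ln\frac{\vol Z}{\vol Q}\Big|\leq2d\nu,\qquad
\cen(Z)-\cen(Q)\in3d\nu\,(Z-Z).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) With $\lambda=\vol Q/\vol Z$ we have $\cen(Z)=\lambda\cen(Q)+(1-\lambda)z$ for some $z\in Z$, and $1-\lambda\leq\ln(1/\lambda)$.

(b) Translate both sets so that $\cen(Q)=0$.
Then $\mu w_Q\leq\nu h_Q$, and so $(1-\nu)Q\subseteq Z\subseteq(1+\nu)Q$.
Use $\ln(1+\nu)\leq\nu$ and $-\ln(1-\nu)\leq2\nu$, and apply (a) to $(1-\nu)Q\subseteq Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Put
\[
m=\lceil12d/\gamma\rceil,\qquad R=200\,d^3/\gamma,\qquad I=\lceil48\,d\,m\ln(R)/\gamma\rceil,
\]
and let $N$ be the least power of two with $N\geq I+m+3$.
Define
\begin{equation}\label{eq:sel}
\sel(X)=\frac1{Im}\sum_{i=1}^I\sum_{l=1}^m\cen\left(\frac{X(i+1)+R^{-l}X(N-l)}{1+R^{-l}}\right).
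\end{equation}
Each set in this formula is a convex Minkowski combination of two rungs.
Hence $\sel$ is affine-equivariant and $\sel(X)\in X(N)$.

Let $X$ and $X'$ be interleaved, and place the origin in $X(1)$.
Let $\|\cdot\|$ be the gauge of $W=P-P$.
For $0\leq i\leq I+1$ and $0\leq l\leq m+1$, put
\[
A_i=X(i+1),\qquad B_l=R^{-l}X(N-l),
\]
and define $A'_i$ and $B'_l$ in the same way from $X'$.
Given $(i,l)\in[I]\times[m]$, call a pair $(A,B)$ of convex polytopes \emph{admissible} if
\[
A_{i-1}\subseteq A\subseteq A_{i+1}\qquad\text{and}\qquad R\,B_{l+1}\subseteq B\subseteq R^{-1}B_{l-1}.
\]
Both $(A_i,B_l)$ and $(A'_i,B'_l)$ are admissible, and every admissible pair satisfies $0\in A\subseteq P$ and $0\in B\subseteq R^{-1}P$.
Let $e_{i,l}$ be the distance in $\|\cdot\|$ between the centroids with index $(i,l)$ in~\eqref{eq:sel} for $X$ and for $X'$.
Then $e_{i,l}\leq1$, and also
\begin{equation}\label{eq:e}
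e_{i,l}\leq\|\cen(A_i+B_l)-\cen(A'_i+B'_l)\|.
\end{equation}
It suffices to show that the average of the $e_{i,l}$ is at most $\gamma$.

\medskip\noindent\emph{Step 1: most indices are good.}
Let $r(i,l)\in\{0,\dots,d\}$ be the largest dimension of a linear subspace on which $w_{A_i}\leq w_{B_l}$.
It is nonincreasing in both $i$ and $l$.
Call $(i,l)\in[I]\times[m]$ \emph{good} if $r(i-1,l-1)=r(i+1,l+1)$.
Along a diagonal on which $i-l$ is constant, the differences $r(i-1,l-1)-r(i+1,l+1)$ sum to at most $2d$.
There are fewer than $2I$ diagonals.
So the fraction of indices that are not good is at most $4d/m\leq\gamma/3$.

\medskip\noindent\emph{Step 2: a good index splits the space of directions.}
Fix a good $(i,l)$, and let $r$ be the common value.
Choose an $r$-dimensional subspace $V$ on which $w_{A_{i+1}}\leq w_{B_{l+1}}$.
By John's theorem there are quadratic forms $a$ and $b$ with
\[
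w_{A_{i-1}}\leq\sqrt a\leq\sqrt d\,w_{A_{i-1}},\qquad w_{B_{l-1}}/\sqrt d\leq\sqrt b\leq w_{B_{l-1}}.
\]
A subspace on which $a\leq b$ has dimension at most $r(i-1,l-1)=r$.
Diagonalizing $a-b$, we find a subspace $U$ of dimension $d-r$ on which $a-b$ is positive definite.
Thus
\begin{equation}\label{eq:U}
w_{B_{l-1}}(u)<d\,w_{A_{i-1}}(u)\qquad\text{for }u\in U\setminus\{0\}.
\end{equation}
A nonzero $\theta\in U\cap V$ would satisfy
$w_{B_{l-1}}(\theta)<d\,w_{A_{i+1}}(\theta)\leq d\,w_{B_{l+1}}(\theta)\leq dR^{-2}w_{B_{l-1}}(\theta)$,
which is impossible.
Hence $\IR^d=U\oplus V$.
With $\mu=d/R$, every admissible pair satisfies
\begin{equation}\label{eq:split}
w_B(u)\leq\mu\,w_A(u)\quad(u\in U),\qquad w_A(v)\leq\mu\,w_B(v)\quad(v\in V).
\end{equation}
Note that $U$ and $V$ do not depend on the admissible pair.

\medskip\noindent\emph{Step 3: the sum is almost a product.}
Write each $\theta$ as $u+v$ with $u\in U$ and $v\in V$.
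Let $\pi$ be the projection onto $V^\perp$ along $U^\perp$, so that $\langle\theta,\pi x\rangle=\langle u,x\rangle$ and $\langle\theta,x-\pi x\rangle=\langle v,x\rangle$.
For an admissible pair, put
\[
Q=Q(A,B)=\pi A+(1-\pi)B.
\]
Then $h_Q(\theta)=h_A(u)+h_B(v)$ and $w_Q(\theta)=w_A(u)+w_B(v)$.
Since $A$ and $B$ contain the origin, \eqref{eq:split} gives
\[
|h_{A+B}(\theta)-h_Q(\theta)|\leq w_A(v)+w_B(u)\leq\mu\,w_Q(\theta).
\]
Lemma~\ref{lem:centroid}(b) therefore applies to $Z=A+B$, with $\nu=(d+1)\mu\leq2d^2/R$.
As $Z-Z\subseteq(1+1/R)W$, it yields
\[
Q-Q\subseteq2W\qquad\text{and}\qquad\|\cen(A+B)-\cen(Q)\|\leq6d\nu.
\]

The two summands of $Q$ lie in complementary subspaces, so $\cen(Q)=\cen(\pi A)+\cen((1-\pi)B)$.
For $x\in B$ and all $\theta$ we have $\langle\theta,\pi x\rangle\leq w_B(u)\leq\mu\,w_Q(\theta)$.
Hence $\pi x\in\mu(Q-Q)$, and $\|x-\pi x\|\leq1/R+2\mu\leq3\mu$.
We conclude that
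\begin{equation}\label{eq:proj}
\|\cen(A+B)-\cen(\pi A)\|\leq6d\nu+3\mu\leq15\,d^3/R.
\end{equation}

\medskip\noindent\emph{Step 4: volume controls the projections.}
By~\eqref{eq:U}, the set $\pi A_{i-1}$ has positive width in every nonzero direction of $U$.
Every linear form on $V^\perp$ is given by a vector of $U$, so $\pi A_{i-1}$ has full dimension in $V^\perp$.
Put
\[
\lambda=\ln\frac{\vol(\pi A_{i+1})}{\vol(\pi A_{i-1})},\qquad
\Lambda_{i,l}=\ln\frac{\vol(A_{i+1}+B_l)}{\vol(A_{i-1}+B_l)}.
\]
For an admissible pair we have $\pi A-\pi A\subseteq Q-Q\subseteq2W$.
Lemma~\ref{lem:centroid}(a) thus gives $\|\cen(\pi A)-\cen(\pi A_{i-1})\|\leq2\lambda$.
By the product structure, $\lambda$ is also the logarithm of $\vol Q(A_{i+1},B_l)/\vol Q(A_{i-1},B_l)$.
So $\lambda\leq\Lambda_{i,l}+4d\nu$ by Lemma~\ref{lem:centroid}(b).
Combining this with~\eqref{eq:e} and~\eqref{eq:proj}, we get for every good index
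\[
e_{i,l}\leq30\,d^3/R+4\lambda\leq62\,d^3/R+4\Lambda_{i,l}\leq\gamma/3+4\Lambda_{i,l}.
\]

\medskip\noindent\emph{Step 5: summation.}
Fix $l\in[m]$.
The sets $A_i+B_l$ increase with $i$, and all lie between $R^{-l}X(N-l)$ and $(1+R^{-l})X(N-l)$.
Hence $\Lambda_{i,l}$ is defined and nonnegative for every $i\in[I]$, good or not, and by telescoping
\[
\sum_{i=1}^I\Lambda_{i,l}\leq2d\ln(1+R^l)\leq4\,d\,m\ln R.
\]
The average of $4\Lambda_{i,l}$ is therefore at most $16\,d\,m\ln(R)/I\leq\gamma/3$.
Together with Steps~1 and~4, this bounds the average of the $e_{i,l}$ by $\gamma$.
\end{proof}

\section{The Multi-Dimensional Case: Rooted Networks}\label{sec:rooted}

Amortizing the Ladder scheme over $n-1$ rounds leaves a term $n\log d$.
We now remove it by using that each single graph is rooted.
In hindsight, an agent can identify the roots of all but $O(n)$ of the past rounds, and it can simply average over these rounds.
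The retrospective detection of root components is due to Biely, Robinson, and Schmid~\cite{BRS12}.
To dispense with identifiers we use views~\cite{YK96}, with a counting argument familiar from history trees~\cite{DV22}.

\subsection{The RootAverage Scheme}

The \emph{view} $V_p(0)$ is the input of $p$, and
$V_p(s)=\big(V_p(s-1),\{V_q(s-1):q\in\In_p(s)\}\big)$.
A view determines the input of its owner.
From $V_p(L)$, agent $p$ can extract the sets $\mathcal V_p(s)=\{V_q(s):q\in\In_p(s,L)\}$ for $0\leq s\leq L$.

For $s\in[L]$, let $\Gamma_p(s)$ be the directed graph on $\mathcal V_p(s-1)$ that has an edge from $u$ to $v$ if $u\in Z$ for some $(v,Z)\in\mathcal V_p(s)$.
A \emph{source component} is a strongly connected component without incoming edges.
Let $y_p(s)$ be the arithmetic mean, over all views in source components of $\Gamma_p(s)$, of the owner's input.
In the \emph{RootAverage scheme} of length $L$, agent $p$ outputs $\frac1L\sum_{s=1}^Ly_p(s)$.
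This scheme is anonymous and affine-equivariant, and it does not depend on $n$.

\begin{prop}\label{prop:root}
In every dimension, the RootAverage scheme of length $L$ is $\frac{3(n-1)}L$-contracting in all directions on every sequence of rooted graphs on $n$ nodes.
\end{prop}
\begin{proof}
Define $\Gamma(s)$ and $y(s)$ in the same way from the views of all agents.
The graph $\Gamma(s)$ is the quotient of $G_s$ that identifies agents with equal views at time $s-1$.
It is therefore rooted, and has a unique source component.

The number of distinct views never decreases, so it increases in at most $n-1$ rounds.
In any other round $s$, the view $V_q(s-1)$ determines $V_q(s)$.
Moreover, the sets $\In_p(s,L)$ are nested, so for each $p$ we have $\In_p(s-1,L)=\In_p(s,L)$ in all but at most $n-1$ rounds.

Let $s$ be exceptional in neither sense.
Then each $v\in\mathcal V_p(s-1)$ is the first entry of exactly one view at time $s$, and that view belongs to $\mathcal V_p(s)$.
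So $v$ has the same in-neighbors in $\Gamma_p(s)$ as in $\Gamma(s)$.
In other words, $\Gamma_p(s)$ is a nonempty induced subgraph of $\Gamma(s)$ without incoming edges.
It thus contains the source component of $\Gamma(s)$ and has no other, and $y_p(s)=y(s)$.

For two agents $p$ and $q$, we obtain $y_p(s)=y_q(s)$ in all but $3(n-1)$ rounds.
In the remaining rounds, both points lie in the hull of the inputs.
\end{proof}

\subsection{An Algorithm without Parameters}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, in every dimension $d$, one cautious, anonymous, affine-equivariant algorithm has both of the following properties for all $n$, all $K$, and all $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] On $K$-nonsplit patterns, it solves asymptotic consensus with $T(\varepsilon)\leq CK\log\frac d\varepsilon$.
\item[(ii)] On patterns of rooted graphs on $n$ nodes, it solves asymptotic consensus with $T(\varepsilon)\leq Cn\log\frac1\varepsilon$.
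\end{enumerate}
Both bounds hold in all directions, and hence component-wise and in every norm.
\end{thm}
\begin{proof}
For (i), put $\beta=\frac1{4d}$, and let $\ell=O(\log(4d))$ be the length of the Ladder scheme with $\gamma=\beta/2$.
If $2^j\geq\ell$, let $S_j$ simulate each round of this scheme by $\lfloor2^j/\ell\rfloor$ rounds of relaying.
Otherwise let $S_j$ output its input.
Theorem~\ref{thm:adaptive} applies with $K\ell\leq2^J<2K\ell$ and gives
\[
T(\varepsilon)\leq2K\ell\left(4+\frac{\log(1/\varepsilon)}{\log(4d)}\right)=O\Big(K\log\frac d\varepsilon\Big).
\]

For (ii), put $\beta=1/4$, and let $S_j$ be the RootAverage scheme of length $2^j$.
By Proposition~\ref{prop:root}, Theorem~\ref{thm:adaptive} applies with $24n\leq2^J<48n$.

Neither of these two algorithms depends on $n$, $K$, or $\varepsilon$.
We run them alternately, in phases of lengths $1,1,2,2,4,4,\dots$, and start each phase afresh from the current positions.
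Positions never leave the hull of the positions at the start of a phase, and both classes of patterns are closed under deleting a prefix.
If one of the two algorithms has convergence time $\tau\geq1$, then one of its phases of length at least $\tau$ is complete by time $8\tau$.
The theorem follows.
\end{proof}

For $\varepsilon\leq1/4$, neither bound can be improved by more than a constant factor, even by a cautious algorithm that knows $n$ and $K$.
For (ii) and $n\geq4$, this is the lower bound of~\cite{FNS21}.
For (i) and $n\geq\max\{3,2^d\}$, insert $K-1$ rounds with only self-loops before each round in the lower bound of Theorem~\ref{thm:tight}.

\section{One Algorithm for All Network Models}\label{sec:universal}

Particular network models can be much faster than the worst case, and exploiting their structure seems to require knowing them.
We show that asymptotically it does not.
In this section each agent knows its identifier, but not $n$.
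We fix the dimension $d$ and an arbitrary family $\Phi$.
Let $T^*_\cN(\varepsilon)$ be the least convergence time in $\cN$ of an algorithm that is cautious in $\cN$; this algorithm may depend on $\cN$, $n$, and~$\varepsilon$.

\begin{thm}\label{thm:universal}
There is a cautious algorithm for agents with identifiers that solves asymptotic consensus in every rooted network model $\cN$, on any number of agents, and has the following property.
If some cautious algorithm reaches exact agreement in $\cN$ in a bounded number of rounds, then so does this one.
Otherwise, its convergence time $T_\cN$ in $\cN$ satisfies
\[
\lim_{\varepsilon\to0}\frac{T_\cN(\varepsilon)}{T^*_\cN(\varepsilon)}=1 .
\]
\end{thm}

We need two lemmas.
The first combines schemes that were designed for unrelated networks.

\begin{lem}\label{lem:mix}
Let $S_1,\dots,S_H$ be schemes of length $L$, let $0\leq\gamma_1\leq\dots\leq\gamma_H\leq1$, and let $M\geq H$.
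There is a scheme of length $ML$ with the following property for every $i$.
If $S_i$ is $\gamma_i$-contracting on each of the $M$ consecutive blocks of $L$ graphs, then the scheme is $3^M\gamma_i^{M-i+1}$-contracting.
\end{lem}
\begin{proof}
Put $b_j(k)=3^k\gamma_j^{\max\{0,k-j+1\}}$, where $0^0=1$.
Between times $kL$ and $(k+1)L$, the agents run all $H$ schemes on the positions at time $kL$, and relay these positions and the inputs.
Then agent $p$ moves to the output of $S_j$ for the least $j$ with $\omega_p(kL,(k+1)L)\leq b_j(k)$.
If there is no such $j$, it does not move.

Fix graphs that satisfy the hypothesis for $i$.
We show by induction that $\sigma(P(kL),P(0))\leq b_i(k)$ for all inputs.
This is trivial for $k\leq i-1$.
Suppose that it holds for some $k\geq i-1$.
By Lemma~\ref{lem:local}, each agent $p$ chooses an index $j\leq i$.
If $j<i$, its new position and its output of $S_i$ both lie in $P_p(kL,(k+1)L)$, and
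\[
\omega_p(kL,(k+1)L)\leq b_j(k)\leq3^k\gamma_i^{k-i+2}=\gamma_i\,b_i(k).
\]
So for every $\varphi\in\Phi$, each agent is within $\gamma_ib_i(k)\,\delta_\varphi(P(0))$ of its output of $S_i$.
These outputs are within the same distance of each other.
Hence $\sigma(P((k+1)L),P(0))\leq3\gamma_ib_i(k)=b_i(k+1)$.
\end{proof}

Let $\gamma_\cN(L)$ be the infimum of all $\gamma$ such that some scheme of length $L$ is $\gamma$-contracting on every sequence in $\cN^L$.
The first $L$ rounds of an algorithm that is cautious in $\cN$ can be turned into a scheme.
To do so, agents compute their views, now with identifiers.
An agent whose view can occur in $\cN$ outputs the position prescribed by the algorithm, which is allowed by Lemma~\ref{lem:local}.
Any other agent outputs its input.
Consequently,
\begin{equation}\label{eq:benchmark}
\gamma_\cN\big(T^*_\cN(\varepsilon)\big)\leq\varepsilon .
\end{equation}
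The second lemma is a standard indistinguishability argument; compare~\cite{FNS21,NSW19}.

\begin{lem}\label{lem:chain}
Either some scheme is $0$-contracting on $\cN^L$, or $\gamma_\cN(L)\geq1/(2n|\cN|^L)$.
\end{lem}
\begin{proof}
Join two sequences in $\cN^L$ if some agent has the same view in both, with inputs erased.
An agent's view determines the connected component of the actual sequence.
Suppose that each component has an agent that everybody hears of in all its sequences.
Fix one such agent per component; then everybody can output its input.

Otherwise, some component contains for each $q$ a sequence in which some agent does not hear of $q$.
Choose points $a,b$ and $\varphi\in\Phi$ with $\varphi(a-b)>0$, and start with all inputs equal to $a$.
For $q=1,\dots,n$, walk within the component to the sequence for $q$, and there change the input of $q$ to $b$.
This gives at most $2n|\cN|^L$ executions, and consecutive ones have an output in common.
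All outputs are $a$ in the first execution and $b$ in the last.
The triangle inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
There are countably many rooted network models; enumerate them as $\cN_1,\cN_2,\dots$.
The algorithm proceeds in epochs $e=1,2,\dots$ of length $e^3$.
For each $i\leq e$, choose a scheme of length $e$ that is $\min\{1,2\gamma_{\cN_i}(e)\}$-contracting in $\cN_i$.
When $\gamma_{\cN_i}(e)=0$, such a scheme exists by Lemma~\ref{lem:chain}.
Sort the schemes by these factors, and combine them by Lemma~\ref{lem:mix} with $L=H=e$ and $M=e^2$.
In epoch $e$, the agents run the resulting scheme on their current positions, and at its end they move to its outputs.
The hulls $P(t)$ are thus nested.

Let the actual model be $\cN=\cN_i$.
Each epoch $e\geq i$ contracts by the factor
\begin{equation}\label{eq:epoch}
3^{e^2}\big(2\gamma_\cN(e)\big)^{e^2-e+1}.
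\end{equation}
If exact agreement is possible in $L$ rounds, then $\gamma_\cN(e)=0$ for all $e\geq L$.
All positions then coincide from the end of epoch $\max\{i,L\}$ on.

Otherwise, $a(L)=-\log\gamma_\cN(L)$ is finite by Lemma~\ref{lem:chain}, and it is superadditive because schemes compose.
By Fekete's lemma, $a(L)/L$ converges to $\rho=\sup_La(L)/L$.
We have $\rho>0$ by Proposition~\ref{prop:root}, and $\rho\leq\log|\cN|$ by Lemma~\ref{lem:chain}.
The factor~\eqref{eq:epoch} is $2^{-(\rho-o(1))e^3}$, and the epoch in progress at time $t$ has length $o(t)$.
Hence $\sigma(P(t),P(0))\leq2^{-(\rho-o(1))t}$, uniformly over the executions in $\cN$.
So the algorithm solves asymptotic consensus, and
\[
T_\cN(\varepsilon)\leq(1+o(1))\,\rho^{-1}\log\tfrac1\varepsilon .
\]
On the other hand, \eqref{eq:benchmark} gives $\rho\,T^*_\cN(\varepsilon)\geq a(T^*_\cN(\varepsilon))\geq\log\frac1\varepsilon$.
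Since $T_\cN\geq T^*_\cN$, the ratio tends to~$1$.
\end{proof}

\section{Unbounded Disconnectivity}\label{sec:disconnect}

By Theorem~\ref{thm:main}, the bound $K$ need not be known.
We close by showing that it cannot simply be dropped.
Call a pattern \emph{recurrently nonsplit} if it can be cut into infinitely many finite blocks with nonsplit products.
On such patterns, the Centroid algorithm converges if all graphs are bidirectional~\cite{CFN16b}.
Moreau~\cite{Mor05} gave a directed example with three agents on which equal-weight averaging fails.
His example can be adapted to defeat every algorithm, cautious or not, with or without identifiers.

\begin{thm}\label{thm:impossible}
For $n=3$ and $d=1$, no algorithm solves asymptotic consensus on all recurrently nonsplit patterns.
\end{thm}
\begin{proof}
Suppose that one does.
In a reachable configuration, let $z_p$ be the limit of the position of $p$ if $p$ never hears from another agent again.
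The limit exists, because $p$ cannot distinguish this from the recurrently nonsplit continuation in which only $p$ sends, to everybody.
A round in which $p$ hears from no other agent leaves $z_p$ unchanged.

A \emph{transfer from $q$ to $p$} is a finite sequence of rounds in which the edge $(q,p)$ occurs at least once and no other edge occurs, apart from self-loops.
We claim that from every reachable configuration, and for every $\eta>0$, some transfer achieves $|z_p-z_q|\leq\eta$.
If not, we can repeat the following forever: deliver one message from $q$ to $p$, and then wait without communication until $|x_p-z_q|>\eta$.
Delivering these messages also to the third agent does not affect $p$ or $q$, and makes the pattern recurrently nonsplit.
But $x_q$ converges to $z_q$ and $x_p$ does not, a contradiction.

Give agent $1$ the input $0$ and agent $3$ the input $1$.
An agent that hears nobody cannot exclude that all inputs equal its own, so initially $z_1=0$ and $z_3=1$.
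In cycle $k\geq1$, perform transfers from $1$ to $2$, from $2$ to $1$, from $3$ to $2$, and from $2$ to $3$, each with $\eta=2^{-k}/16$.
The cycle changes $z_1$ and $z_3$ by at most $2\eta$ each, so $z_1\leq1/8$ and $z_3\geq7/8$ after every cycle.
We may thus end each cycle by waiting until $x_3-x_1\geq1/2$.
In every cycle all agents hear of agent $2$, so the pattern is recurrently nonsplit.
Yet the positions have no common limit.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When only rounds are counted, fast asymptotic consensus requires neither the size of the network nor a common metric.
In the worst case over rooted networks the dimension costs only a constant factor, and in nonsplit networks it costs an additional $\Theta(\log\min\{d,\log n\})$ rounds, up to constant factors.
With identifiers, even complete knowledge of the network model does not improve the leading term of the convergence time.

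Our multi-dimensional algorithms exchange polytopes or views, and we make no claim about their computational cost.
We leave open whether the bounds of Theorem~\ref{thm:main} can be met with a constant number of points per message.

\end{document}
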